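# AN ORDER BARRIER FOR THE M.I.P. OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The mesh independence principle (M.I.P.) for Galerkin discretizations is known when the Newton iterates are bounded in a space of smooth functions. We determine what remains of it uniformly on a small energy ball around a simple solution. The equation is $-\Delta u+f(u)=g$ on a convex polyhedron in $\mathbb R^3$, with $f\in C^3$ of growth $2\le p<5$. Linear elements on quasi-uniform meshes, started from the $L^2$-projection, follow the $j$-th iterate with the order

$$\alpha_j=\min\Big\{3-\frac p2,\ \frac{5-p}{2}\,(1+p+\dots+p^{j-1})\Big\},$$

or with any smaller order if the two numbers coincide. No method which reads $O(h^{-3})$ linear functionals of the starting point does better. We prove this when $|f''(t)|$ is comparable to $(1+|t|)^{p-2}$, and under weaker conditions when $p<4.79$. For $f(u)=u^3$ and a nonzero solution, the best order is $1$ at the first step and $3/2$ at every later step. Under the same conditions, the iteration counts differ by at most one on the whole ball down to tolerances of size $h^{(5-p)/2}$, and no further.

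Key words: Newton's method, Galerkin discretization, mesh independence, nonsmooth data, lower bounds.

AMS (MOS): 65J15, 65N15, 65N30

**1. Introduction.** Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron and $H=H^1_0(\Omega)$, with inner product $\langle u,v\rangle=\int\nabla u\cdot\nabla v$ and norm $\|\cdot\|$. We write $(u,v)=\int uv$, and $|\cdot|_r$ for the norm of $L^r$. Consider

(1.1) $\quad -\Delta u+f(u)=g,\qquad u\in H,$

where $g\in L^2$, $f\in C^3(\mathbb R)$ and

(1.2) $\quad |f^{(k)}(t)|\le C(1+|t|)^{p-k},\qquad k=0,\dots,3,\qquad 2\le p<5.$

This is an equation $F(u)=0$ in $H$, and $F'$ is Lipschitz on bounded sets. Let $u^*$ be a simple solution, that is, one with $F'(u^*)$ invertible. It belongs to $H^2(\Omega)\subset C(\bar\Omega)$. We denote by $u^j$ the Newton sequence, by $\xi^j$ the Newton sequence of the Galerkin equation on a subspace $S_h$, and by $P_h$ the orthogonal projection of $H$ onto $S_h$.

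Following Allgower, Böhmer, Potra and Rheinboldt [2], Adam [1] formulates the M.I.P. for $\xi^0=P_hu^0$ as

(1.3) $\quad \|\xi^j-P_hu^j\|=O(h^\alpha),$

together with the statement that the two iteration counts differ by at most one. His hypothesis is that all the $u^j$, including $u^0$, are bounded in a smoother space $W$. For linear elements, $W=H^2\cap H$ and $\alpha=1$. The last section of [1] seeks constants independent of $u^0$ for a two-point problem, and proposes an extension to several dimensions.

We ask for the best order in (1.3) when $u^0$ ranges over a ball of $H$. Put

(1.4) $\quad \kappa=\dfrac{5-p}2,\quad \sigma=\kappa+\dfrac12,\quad \kappa_0=0,\quad \kappa_{j+1}=\kappa+p\kappa_j,\quad \alpha_j=\min\{\kappa_j,\sigma\}.$

Theorem 1 shows that linear elements, started from the $L^2$-projection, attain the order $\alpha_j$ (any smaller order if $\kappa_j=\sigma$). Theorem 2 shows, under the lower bounds on $|f''|$ stated there, that no choice of $O(h^{-3})$-dimensional subspaces and linear starting rule improves it. In particular, the order stays at $\sigma$ however smooth the later iterates are. The inequality $\kappa_2>\sigma$ holds for $p<(5+\sqrt{21})/2=4.79\ldots$, and the first cases are:

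| $p$ | $\alpha_1$ | $\alpha_j,\ j\ge2$ |
|---|---|---|
| 2 | 3/2 | 2 |
| 3 | 1 | 3/2 |
| 4 | 1/2 | 1 |

Theorem 3 treats the iteration counts, and Section 5 returns to the two-point problem of [1].

The affine invariant theories [5], [12] assume consistency on a set containing the iterates. The results of [8] and [4] concern mesh independent convergence of the discrete iteration itself. I know of no earlier sharp order in (1.3) on an energy ball. The closest work is that of Johnson, Larsson, Thomée and Wahlbin [7]. They showed that nonsmooth initial data can limit Galerkin methods for semilinear parabolic equations to order two, and the idea that unresolved oscillations survive through the nonlinearity comes from there. Here the worst perturbation is a single concentrated peak, so the barrier depends on $p$. We also use the standard adversary argument for linear information [11] and the test function method [9].

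For $0\le a\le3$ let $[v]_a$ be the norm of $L^{3/a}$, with $[v]_0=|v|_\infty$. Then $[vw]_{a+b}\le[v]_a[w]_b$, and $[v]_b\le C[v]_a$ for $a\le b$. For $0\le\tau\le1$ let $Y_\tau$ be the space $W^{1,q}_0$ with norm $[\nabla y]_{3/2-\tau}$, so that $Y_0=H$. Sobolev's inequality reads

$$[y]_{(1/2-\tau)_+}\le C\|y\|_{Y_\tau}\qquad(\tau\ne1/2).$$

The space $Y_{1/2}$ embeds in every $L^r$ with $r<\infty$, and $Y_\tau$ embeds compactly in $C(\bar\Omega)$ for $\tau>1/2$. By convexity, $\|y\|_{H^2}\le C|\Delta y|_2$ for $y\in H$ [6].

Let $S_h$ be the Lagrange elements of a fixed degree $\ge1$ on quasi-uniform meshes. We use the following standard facts [3]. First,

(1.5) $\quad \|(I-P_h)y\|\le C_0h|\Delta y|_2,\qquad |(I-P_h)y|_2\le C_0h\|(I-P_h)y\|,$

where the second inequality follows from the first by duality. The $L^2$-projection $Q_h$ is bounded on $H$ by a constant $C_Q\ge1$, and $|y-Q_hy|_2\le Ch\|y\|$. The Scott–Zhang operator $I_h$ is bounded on $W^{1,s}_0$, with $|y-I_hy|_s\le Ch|\nabla y|_s$ and $\|y-I_hy\|\le Ch|\Delta y|_2$.

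Since $F'(u^*)-I$ is compact, [10] and the local theory of Newton's method give $\rho_1,M,\Gamma$, with $\Gamma\rho_1\le1/4$, such that the following hold for $S=H$ and for $S=S_h$ with $h$ small.

* The Galerkin operator of $F'(u)$ on $S$ has an inverse bounded by $M$ when $\|u-u^*\|\le2\rho_1$.
* The Galerkin equation has a solution $\xi^*$ with $\|\xi^*-u^*\|\le Ch$ and $|\xi^*-u^*|_2\le Ch^2$. For $S=H$, $\xi^*=u^*$.
* If $\|\xi^j-\xi^*\|\le\rho_1$, then $\|\xi^{j+1}-\xi^*\|\le\Gamma\|\xi^j-\xi^*\|^2$.

We fix any $\rho>0$ with $4C_Q^2\rho\le\rho_1$ and put $B=\{u:\|u-u^*\|\le\rho\}$. Throughout, $h$ is small, and constants do not depend on $h$ or on the starting point in $B$.

**2. M.I.P. on the energy ball.** In this section $S$ is $H$ or $S_h$, and $P$ is the orthogonal projection onto $S$. The case $S=H$ will be needed for the lower bounds.

LEMMA 1. *Let $[V]_{2-\mu}\le C$ with $0<\mu\le2$, and let the Galerkin operator of $-\Delta+V$ on $S$ have an inverse bounded by $M$. Let $z\in S$ solve*

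$$\langle z,\varphi\rangle+(Vz,\varphi)=(\psi,\varphi),\qquad\varphi\in S.$$

*For $0\le\tau\le\min\{1,\frac12+\mu\}$ we have $\|z\|_{Y_\tau}\le C[\psi]_{5/2-\tau}$. If $S=H$, we also have $\|(I-P_h)z\|\le Ch^\tau[\psi]_{5/2-\tau}$.*

Proof. Take first $V=0$. For $\tau=0$ both estimates follow from Sobolev's inequality. For $\tau=1$ and $S=H$ they follow from $H^2$-regularity and (1.5). For $\tau=1$ and $S=S_h$ we have $z=P_hy$ with $-\Delta y=\psi$, and the inverse inequality gives

$$|\nabla z|_6\le|\nabla I_hy|_6+Ch^{-1}\|P_hy-I_hy\|\le C|\psi|_2 .$$

The Riesz–Thorin theorem gives the other values of $\tau$.

In general, $z$ solves the problem without potential with right side $\psi-Vz$, and $\|z\|\le C[\psi]_{5/2}$. A bound in $Y_t$ with $t<1/2$ bounds $[Vz]_{5/2-t-\mu}$, and hence bounds $z$ in $Y_{\min\{t+\mu,\tau\}}$. A bound in $Y_t$ with $t>1/2$ bounds $[Vz]_{2-\mu}$, and hence $[Vz]_{5/2-\tau}$. Start from $t=0$, and lower $t$ slightly if it equals $1/2$. After finitely many steps we obtain $[\psi-Vz]_{5/2-\tau}\le C[\psi]_{5/2-\tau}$. ∎

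LEMMA 2. *Put $\tau_i=\min\{\kappa_i,1\}$. A Newton sequence on $S$ which starts within $\rho_1$ of $\xi^*$ satisfies $\|\xi^i\|_{Y_{\tau_i}}\le C$, uniformly in $i$. For $u^0\in B$ and $\zeta^i=(I-P)u^i$,*

(2.1) $\quad \|\zeta^i\|\le Ch^{\tau_i},\qquad[\zeta^i]_{1/2+t}\le Ch^{\tau_i+t}\quad(0\le t\le1).$

Proof. The Newton step is the problem of Lemma 1 with $V=f'(\xi^i)$ and $\psi=g+f'(\xi^i)\xi^i-f(\xi^i)$. We argue by induction.

If $\kappa_i<1/2$, then $[\xi^i]_b\le C$ for $b=1/2-\kappa_i$. We have

$$pb=5/2-\kappa_{i+1},\qquad(p-1)b=2-(\kappa_{i+1}-\kappa_i).$$

So Lemma 1 applies with $\mu=\kappa_{i+1}-\kappa_i$ and $\tau=\tau_{i+1}$. If $\kappa_i\ge1/2$, then $\xi^i$ is bounded in every $L^r$ with $r<\infty$, and Lemma 1 applies with $\tau=1$.

Choose $m$ with $\tau_m=1$. Restarting the sequence at step $i-m$ makes the bounds uniform in $i$. The first estimate in (2.1) is the last assertion of Lemma 1. The second follows from (1.5) and Hölder's inequality between $L^6$ and $L^2$. ∎

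We consider perturbations $w$ of the starting point such that, for $0\le t\le1$ and all $y$ vanishing on $\partial\Omega$,

(2.2) $\quad [w]_{1/2+t}\le Ch^t,\qquad|(w,y)|\le Ch^{1+t}[\nabla y]_{5/2-t}.$

LEMMA 3. *Let $u^0\in B$ and $\xi^0=u^0+w\in S$, where $\|\xi^0-\xi^*\|\le\rho_1$ and $w$ satisfies (2.2). Then*

$$\|\xi^j-Pu^j\|\le Ch^{\alpha_j},\qquad j\ge1,$$

*with $C$ independent of $j$. If $\kappa_j=\sigma$, the exponent $\alpha_j$ is to be replaced by any smaller number.*

Proof. Put $\delta^i=\xi^i-u^i$ and $d^i=\xi^i-Pu^i=\delta^i+\zeta^i$. Subtracting the two Newton equations gives, for $\varphi\in S$,

(2.3) $\quad \langle d^{i+1},\varphi\rangle+(V_id^{i+1},\varphi)=(V_i\zeta^{i+1}+W_i\delta^i,\varphi),$

where

$$V_i=f'(\xi^i),\qquad W_i=\int_0^1f''(u^i+s\delta^i)\,(u^i+s\delta^i-u^{i+1})\,ds .$$

Both coefficients are bounded by $C(1+|u^i|+|\xi^i|+|u^{i+1}|)^{p-1}$. In particular, $[V_i]_{2-\kappa}+[W_i]_{2-\kappa}\le C$.

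Let $\|d\|_\theta$ mean $\|d\|$ if $\theta=0$, and $[d]_{1/2+\theta}$ if $\theta>0$. By duality and Lemma 1, for $0\le\theta\le\min\{1,\sigma\}$,

(2.4) $\quad \|d^{i+1}\|_\theta\le C\sup\{|(V_i\zeta^{i+1}+W_i\delta^i,z)|:\ \|z\|_{Y_\theta}\le1\}.$

*The first step.* Let $\theta\neq1/2$ be in this range, and put $t=\kappa+\min\{\theta,1/2\}$. We claim that

(2.5) $\quad \|d^1\|_\theta\le Ch^t.$

For $z$ as in (2.4) we have $[V_0z]_{5/2-t}+[W_0z]_{5/2-t}\le C$. Hence (2.1) gives

$$|(V_0\zeta^1,z)|\le Ch^{\tau_1+\min\{t,1\}}\le Ch^t .$$

If $t\le1$, the first part of (2.2) gives $|(w,W_0z)|\le Ch^t$.

If $t>1$, then $\kappa>1/2$, so $u^1$ is bounded in $L^\infty$ by Lemma 2. With $u_s=u^0+sw$, condition (1.2) gives

$$|\nabla W_0|\le C\int_0^1(1+|u_s|)^{p-2}(|\nabla u_s|+|\nabla u^1|)\,ds .$$

Thus $[\nabla W_0]_{3-\kappa}\le C$ and $[\nabla(W_0z)]_{7/2-t}\le C$. The second part of (2.2), with $t-1$ in place of $t$, gives $|(w,W_0z)|\le Ch^t$. This proves (2.5), and $\theta=0$ settles $j=1$.

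*Fixed $j\ge2$ and $p<4$.* Here $\alpha_j=\sigma$. By (2.5) with $\theta=1$, we have $|d^1|_2\le Ch^\sigma$. For $i\ge1$ the coefficients $V_i,W_i$ are bounded in $L^\infty$, and $|\zeta^i|_2\le Ch^\sigma$. Therefore

$$\|d^{i+1}\|\le C(|\zeta^{i+1}|_2+|\zeta^i|_2+|d^i|_2)\le Ch^\sigma$$

by induction.

*Fixed $j\ge2$ and $p\ge4$.* Let $\alpha$ be the asserted exponent. Then $\alpha\le\sigma\le1$, and we may assume $\alpha\ge\kappa$. If $\alpha<\sigma$, put $\theta_1=\alpha-\kappa$. Otherwise $\kappa_j>\sigma$, and we put $\theta_1=\frac12+\min\{\kappa,\kappa_j-\sigma\}$. Define

$$\theta_i=(\theta_1+\kappa-\kappa_i)_+ .$$

Then $\theta_i<1/2$ for $i\ge2$, and $\theta_j=0$. Also $\tau_i+\theta_i\ge\alpha$, so $[\zeta^i]_{1/2+\theta_i}\le Ch^\alpha$.

We show that $\|d^i\|_{\theta_i}\le Ch^\alpha$ for $i\le j$. For $i=1$ this is (2.5). If it holds for $i$, then $[\delta^i]_{1/2+\theta_i}\le Ch^\alpha$. Moreover,

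$$[W_i]_{2-(\theta_i-\theta_{i+1})}\le C .$$

Indeed, if $\kappa_i<1/2$, this follows from the proof of Lemma 2, because $\theta_i-\theta_{i+1}\le\kappa_{i+1}-\kappa_i$. Otherwise $W_i$ is bounded in every $L^r$ with $r<\infty$. Now take $\theta=\theta_{i+1}$ in (2.4). Since $[z]_{1/2-\theta_{i+1}}\le C$, Hölder's inequality bounds both terms by $Ch^\alpha$.

*Uniformity in $j$.* Beyond a fixed index, $V_i,W_i$ are bounded in $L^\infty$ and $|\zeta^i|_2\le Ch^2$. Also

$$[W_i]_2\le C(\|u^i-u^{i+1}\|+\|\delta^i\|)\le C(2^{-i}+h).$$

So (2.3) gives $\|d^{i+1}\|\le\frac12\|d^i\|+Ch^2$ for large $i$ and small $h$. Since $\sigma\le2$, the proof is complete. ∎

THEOREM 1. (M.I.P. without regularity of the starting point). *Assume (1.2), and let $\xi^0=Q_hu^0$. For small $h$,*

$$\sup_{u^0\in B}\|\xi^j-P_hu^j\|\le Ch^{\alpha_j},\qquad j\ge1,$$

*with $C$ independent of $j$. If $\kappa_j=\sigma$, this holds with any exponent smaller than $\alpha_j$.*

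Proof. We have $\|\xi^0-\xi^*\|\le C_Q\rho+Ch\le\rho_1$. For $w=Q_hu^0-u^0$, the bounds $\|w\|\le C$ and $|w|_2\le Ch$ give the first part of (2.2). The identity $(w,y)=(w,y-I_hy)$ gives the second. Apply Lemma 3. ∎

REMARK 1. The starting point $P_hu^0$ of [1] satisfies the first part of (2.2). With only this part, the proof gives (2.5) with the exponent $\min\{t,1\}$, and so the order $\min\{\alpha_j,1\}$, with the same exception. Remark 3 shows that the loss is real for linear elements.

**3. The order barrier.** Let $S$ now be any closed subspace of $H$ whose projection $P$ satisfies (1.5). The choice $S=H$ is allowed, and then we measure the full error.

We say that $\Phi:B\to H$ *reads $n$ functionals* if $\Phi(u)$ depends only on the values $\lambda_1(u),\dots,\lambda_n(u)$ of linear functionals. Each functional may be chosen using the previous values, and there is no restriction on how the values are processed. An example is the $j$-th Galerkin–Newton iterate on any space of dimension $n$, started from any linear function of $u^0$.

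THEOREM 2. (Order barrier). *Assume (1.2) and*

(3.1) $\quad |f''(t)|\ge ct^{p-2}\quad$ *for all large $t>0$.*

*Fix $j\ge1$ and $C_1$. Let $\Phi$ read at most $C_1h^{-3}$ functionals, and put*

$$E_j=\sup_{u^0\in B}\|\Phi(u^0)-Pu^j\| .$$

*For small $h$ the following hold, with constants independent of $S$ and $\Phi$.*

*(a) If $j=1$, then $E_1\ge ch^\kappa$.*

*(b) If $f''(u^*)$ is not identically zero, then $E_j\ge ch^\sigma$.*

*(c) If $|f''(t)|\ge c(1+|t|)^{p-2}$ for all $t\in\mathbb R$, then $E_j\ge ch^{\alpha_j}$.*

For $p<4.79$, parts (a) and (b) already match Theorem 1 at every step. They cover $f(t)=t^3$ whenever $u^*\ne0$. Part (c) covers $f(t)=(1+t^2)^{p/2}$ for every $p\in[2,5)$.

The proof uses two lemmas. The first hides a peak from the functionals.

LEMMA 4. *Let $D\subset\Omega$ be a closed cube, $0<\rho'\le\rho/2$, and $K$ a large integer. For small $h$, any $C_1h^{-3}$ linear functionals have a common zero $w=w_0+w_1\in C^\infty_c(D)$ with $\rho'/2\le\|w\|\le\rho'$, which satisfies (2.2) and has the following properties for some $\ell$ comparable to $h/K$.*

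*(i) The function $w_0$ is nonnegative and supported in a cube of side $\ell$ on which $w_1=0$. Moreover, $\int w_0^p\ge c\ell^\sigma$ and $\int w_0\le C\ell^{5/2}$.*

*(ii) $\int(w_1^2+|w_1|^p)\le CK^{-3}\ell^\sigma$.*

*(iii) $|(w,y)|\le C\ell^2(K^{-1/2}+Kh^{1/2})|\nabla y|_3$ for $y\in W^{1,3}$.*

*The constants do not depend on $K$.*

Proof. Divide $D$ into equal coarse cubes of side between $h/2$ and $h$. Divide each of these into $K^3$ cells of side $\ell$, with corners $x_i$. Fix $0\le\beta\in C_c^\infty((0,1)^3)$ with $|\nabla\beta|_2=1$. The functions $\beta_i=\ell^{-1/2}\beta((x-x_i)/\ell)$ are orthonormal in $H$, and there are at least $cK^3h^{-3}$ of them. Their supports are disjoint, so on their span $X$,

(3.2) $\quad |y|_r\le C\ell^{3/r-1/2}\|y\|\qquad(2\le r\le6).$

Add to the given functionals the means over the coarse cubes. Let $\Pi$ be the orthogonal projection of $X$ onto the orthogonal complement of their common kernel. Then

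$$\sum_i\|\Pi\beta_i\|^2=\operatorname{rank}\Pi\le Ch^{-3},$$

so $\|\Pi\beta_i\|^2\le CK^{-3}$ for some $i$. Put $w=\rho'(\beta_i-\Pi\beta_i)$, and let $w_0$ be its component along $\beta_i$. For large $K$ the coefficient of $\beta_i$ lies in $[\rho'/2,\rho']$, and $\|w_1\|\le CK^{-3/2}$.

Since $\sigma=3-p/2\le2$, scaling and (3.2) give (i), (ii) and the first part of (2.2). The second part follows from Poincaré's inequality on the coarse cubes, where $w$ has mean zero. If $Q$ is the coarse cube containing the peak, the same inequality gives

$$|(w,y)|\le Ch\big(|w_0|_2\,|\nabla y|_{L^2(Q)}+|w_1|_2\,|\nabla y|_2\big)\le Ch\ell\,(h^{1/2}+K^{-3/2})\,|\nabla y|_3 .$$

This is (iii). ∎

The second lemma provides a Newton sequence which transmits perturbations through all its steps.

LEMMA 5. *Suppose that $f''(u^*)\not\equiv0$, and fix $j$. There are a ball $U\subset\Omega$ and $v\in H\cap H^2$, with $\|v-u^*\|\le\rho/2$, whose Newton sequence satisfies*

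$$f''(v^i)(v^i-v^{i+1})\ne0\quad\text{a.e. in }U,\qquad0\le i<j .$$

Proof. Choose $x_0\in\Omega$ with $f''(u^*(x_0))\ne0$, and $\chi\in C_c^\infty(\Omega)$ equal to $-|x-x_0|^2$ near $x_0$. Put $v=u^*+\eta\chi$ with $\eta>0$ small, and $r_i=-\Delta v^i+f(v^i)-g$.

On a small ball $U$ about $x_0$, independent of $\eta$, we have $r_0=\eta(6+O(|\chi|))>0$. Lemma 1 and (2.3) give $|v^i-u^*|_\infty\le C\eta$ for $i\le j$. Shrinking $U$ and $\eta$, we may assume that on $U$ all these iterates take values in one interval where $f''\ne0$.

The steps $s_i=v^i-v^{i+1}$ belong to $H^2$ and satisfy $(-\Delta+f'(v^i))s_i=r_i$. The derivatives of an $H^2$ function vanish a.e. on its zero set. Hence $r_i=0$ a.e. on $\{s_i=0\}$. For $i\ge1$,

$$r_i=f(v^i)-f(v^{i-1})-f'(v^{i-1})(v^i-v^{i-1}),$$

and in $U$ this vanishes only where $s_{i-1}=0$. Since $r_0>0$ in $U$, induction shows that $s_i\ne0$ a.e. in $U$. ∎

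Proof of Theorem 2. We take $v\in H\cap H^2$ with $\|v-u^*\|\le\rho/2$, to be specified. Apply Lemma 4, with $\rho'=\rho/2$, to the functionals which $\Phi$ reads at $v$. Then $\Phi(v+w)=\Phi(v)$. Let $v^i,\tilde v^i$ be the Newton sequences in $H$ starting at $v$ and $v+w$, and put $\delta^i=\tilde v^i-v^i$. Then

(3.3) $\quad E_j\ge\frac12\|P\delta^j\|.$

By Lemma 3 for the whole space, $\|\delta^i\|\le Ch^\kappa$ for $i\ge1$. Equation (2.3) becomes

(3.4) $\quad L_i\delta^{i+1}=W_i\delta^i,\qquad L_i=-\Delta+f'(\tilde v^i).$

Write

$$W_0w=\int_0^wf''(v+s)(v+s-v^1)\,ds=\Psi w+R,\qquad\Psi=f''(v)(v-v^1).$$

The functions $v,v^1$ are bounded, so (1.2) gives $|R|\le C(w^2+|w|^p)$. Let $\varsigma$ be the sign of $f''(t)$ for large $t$. By (3.1), $\varsigma R\ge cw^p-Cw$ wherever $w\ge0$. Consequently, if $y$ is bounded and $y\ge y_0>0$ on the support of $w_0$, parts (i) and (ii) of Lemma 4 give

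(3.5) $\quad \varsigma(R,y)\ge\big(cy_0-C|y|_\infty(K^{-3}+\ell^{1/2})\big)\ell^\sigma.$

*Part (b).* Take $v,U$ from Lemma 5, and $0\ne\varphi\in C_c^\infty(U)$. Define, backwards in $i$,

$$\tilde z^j=L_{j-1}^{-1}\varphi,\qquad\tilde z^i=L_{i-1}^{-1}(W_i\tilde z^{i+1})\quad(1\le i<j).$$

The operators $L_i$ are symmetric, so (3.4) gives

(3.6) $\quad (\delta^j,\varphi)=(W_0w,\tilde z^1).$

Let $z^i$ be the functions defined in the same way for $w=0$. Their coefficients are $f''(v^i)(v^i-v^{i+1})$, which are nonzero a.e. in $U$. A function which vanishes on $U$ has zero image there under a differential operator. So, successively, none of $z^j,\dots,z^1$ vanishes identically on $U$. Changing the sign of $\varphi$ if necessary, choose the cube $D\subset U$ so that $z^1\ge2y_0>0$ on $D$.

By Lemma 1 and backward induction, the $\tilde z^i$ are bounded in $Y_\theta$ with $\theta=\min\{1,\sigma\}>1/2$. They are therefore precompact in $C(\bar\Omega)$. As $h\to0$, we have $\tilde v^i\to v^i$ in $L^2$. The coefficients $f'(\tilde v^i)$ and $W_i$ are bounded in $L^{3/2}$ and converge in measure, hence in $L^1$. Every limit point of the $\tilde z^i$ thus solves the equations for $w=0$. It follows that $\tilde z^1\to z^1$ uniformly, whichever functionals were used to choose $w$.

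The function $\Psi\tilde z^1$ is bounded in $W^{1,3}$. From (3.5), (3.6) and Lemma 4(iii),

$$\varsigma(\delta^j,\varphi)\ge\big(cy_0-C(K^{-1/2}+Kh^{1/2})\big)\ell^\sigma .$$

Fix $K$ large, and then take $h$ small. We obtain $|(\delta^j,\varphi)|\ge ch^\sigma$. By (1.5),

$$C\|P\delta^j\|\ge|(\delta^j,\varphi)|-C|(I-P)\delta^j|_2\ge ch^\sigma-Ch^{1+\kappa}.$$

Since $1+\kappa>\sigma$, (3.3) proves (b).

*Parts (a) and (c).* If $\kappa_j\ge\sigma$, then (c) follows from (b). So assume $\kappa_j<\sigma$, which includes $j=1$. Take $v=u^*$, so that $\Psi=0$, and any cube $D$. Fix $K$ large. Let $U_i$ be the ball of radius $2^i\ell$ about the centre of the cell containing the peak. We claim that

(3.7) $\quad |(W_{j-1}\delta^{j-1},\chi)|\ge ch^{\kappa_j+1/2}$

whenever $0\le\chi\le1$ and $\chi=1$ on $U_{j-1}$. For $j=1$ this is (3.5).

For $j\ge2$ we are in case (c), and $p>4$. Then, pointwise,

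$$\varsigma W_i\delta^i=\varsigma\int_0^{\delta^i}f''(u^*+s)\,s\,ds\ge c|\delta^i|^p .$$

Put $m_i=|\delta^i|_{L^p(U_i)}$. Test (3.4) with a smooth cutoff $\chi_i$, equal to $1$ on $U_i$ and supported in $U_{i+1}$. Since $f'(\tilde v^i)$ is bounded in $L^{3/2}$ and $p'\le3/2$,

$$cm_i^p\le|(\delta^{i+1},L_i\chi_i)|\le m_{i+1}|L_i\chi_i|_{p'}\le C\ell^{1-3/p}m_{i+1}.$$

We have $m_0\ge c\ell^{3/p-1/2}$, so induction and (1.4) give $m_i\ge c\ell^{\kappa_i+3/p-1/2}$. Hence $m_{j-1}^p\ge c\ell^{\kappa_j+1/2}$, which proves (3.7).

Finally, let $\chi$ be a smooth cutoff with the same centre and radius $\Lambda h$, with $\Lambda$ large. Then

$$\|\chi\|\le C(\Lambda h)^{1/2},\qquad|\Delta\chi|_2\le C(\Lambda h)^{-1/2},\qquad[\chi]_\sigma\le C(\Lambda h)^\sigma .$$

By (3.4),

$$(W_{j-1}\delta^{j-1},\chi)=\langle P\delta^j,\chi\rangle+\langle\delta^j,(I-P)\chi\rangle+(f'(\tilde v^{j-1})\delta^j,\chi).$$

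Lemma 3 gives $\|\delta^j\|\le Ch^{\kappa_j}$. Using (1.5) in the second term and Hölder's inequality in the third, we find

$$ch^{\kappa_j+1/2}\le C(\Lambda h)^{1/2}\|P\delta^j\|+Ch^{\kappa_j+1/2}\big(\Lambda^{-1/2}+\Lambda^\sigma h^\kappa\big).$$

Fix $\Lambda$ large, and then take $h$ small. Then $\|P\delta^j\|\ge ch^{\kappa_j}$, and (3.3) completes the proof. ∎

REMARK 2. The barrier in (b) also occurs at a single starting point. Let $h$ run through a sequence tending to zero, let the maps $\Phi_h$ be continuous, and let $0<\varepsilon_h\to0$. Then some $u^0\in B$ satisfies

$$\limsup_{h\to0}\frac{\|\Phi_h(u^0)-P_hu^j\|}{\varepsilon_hh^\sigma}=\infty .$$

Indeed, the compactness argument above shows that $z^1$ depends continuously on $v\in H$. So $z^1\not\equiv0$ for $v$ in a nonempty open subset $\mathcal G$ of $B$. The proof of (b) applies to every $v\in\mathcal G\cap H^2$ and every small $\rho'>0$. Hence, for each $m$, the closed set on which the quotient is at most $m$ for all $h\le1/m$ has no interior point in $\mathcal G$. Baire's theorem gives the assertion.

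REMARK 3. For linear elements with $\xi^0=P_hu^0$, the order on $B$ cannot exceed $1$ if $f''(u^*)\not\equiv0$. Take $v$ from Lemma 5. After a change of sign of $\varphi$, there is a cube on which $\Psi z^1\ge c>0$. Let $w$ be a small fixed multiple of $h$ times the sum of the nonnegative element bubbles in this cube. Then

$$P_hw=0,\qquad\|w\|\le\rho/2,\qquad|w|_\infty\le Ch,\qquad\textstyle\int w\ge ch .$$

By Remark 1, $\|\delta^i\|\to0$ for $i\ge1$, so again $\tilde z^1\to z^1$. Now (3.6) gives $(\delta^j,\varphi)\ge ch-Ch^2$, and (1.5) gives $\|P_h\delta^j\|\ge ch$. Thus, whenever $\alpha_j>1$, the $L^2$-projection is a strictly better starting point than the projection used in [1].

**4. M.I.P. for the iteration counts.** For $\xi^0=Q_hu^0$ put

$$N(\varepsilon)=\min\{j:\|u^j-u^*\|<\varepsilon\},\qquad N_h(\varepsilon)=\min\{j:\|\xi^j-\xi^*\|<\varepsilon\}.$$

The norm of an element of $S_h$ equals the Gram norm of its coefficient vector [1, (3.14)]. So $N_h$ is also the count for the matrix representation in any basis.

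THEOREM 3. (Range of tolerances). *Assume (1.2). For small $h$,*

$$|N(\varepsilon)-N_h(\varepsilon)|\le1\qquad\text{for all }u^0\in B\text{ and all }\varepsilon\ge Ch^{(5-p)/2}.$$

*If (3.1) also holds, then for every small $h$ there is $u^0\in B$ such that $N_h(\varepsilon)=0$ and $N(\varepsilon)\ge2$ for all $0<\varepsilon\le ch^{(5-p)/2}$.*

Proof. Put $a_j=\|u^j-u^*\|$ and $b_j=\|\xi^j-\xi^*\|$. For the first assertion it suffices to prove, for all $j\ge0$, that

(4.1) $\quad a_{j+1}\le\frac12b_j+Ch^\kappa,\qquad b_{j+1}\le\frac12a_j+Ch^\kappa.$

For $j\ge1$, Theorem 1 and (2.1) give $|a_j-b_j|\le Ch^{\tau_1}$. Hence $a_{j+1}\le2\Gamma b_j^2+Ch^{2\tau_1}$, and the same holds with $a$ and $b$ exchanged. Since $\Gamma\rho_1\le1/4$ and $2\tau_1\ge\kappa$, this gives (4.1).

For $j=0$ we have $b_0\le C_Qa_0+Ch$, so $b_1\le2\Gamma C_Q^2a_0^2+Ch^2\le\frac12a_0+Ch^2$. Let $\mathcal N$ denote the Newton map in $H$. Lemma 3 with $S=H$ gives $\|\mathcal N(\xi^0)-u^1\|\le Ch^\kappa$. Therefore

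$$a_1\le\Gamma(b_0+Ch)^2+Ch^\kappa\le\tfrac12b_0+Ch^\kappa .$$

For the second assertion, the proof of Theorem 2(a), with $P=I$, gives $w$ such that

$$Q_hw=0,\qquad\rho/4\le\|w\|\le\rho/2,\qquad\|\mathcal N(u^*+w)-u^*\|\ge ch^\kappa .$$

Take $u^0=\xi^*+w$. Then $\xi^0=\xi^*$, so $N_h(\varepsilon)=0$, while $a_0\ge\rho/8$. By (2.3) with $S=H$ and the bound $[W_0]_{2-\kappa}\le C$,

$$\|\mathcal N(\xi^*+w)-\mathcal N(u^*+w)\|\le C[\xi^*-u^*]_{1/2+\tau_1}\le Ch^{1+\tau_1}.$$

Since $1+\tau_1>\kappa$, we obtain $a_1\ge ch^\kappa$. ∎

A natural tolerance for linear elements is a multiple of $h$, the size of the discretization error. At this tolerance the two counts differ by at most one on the whole ball if $p<3$. Under (3.1), they fail to do so if $p>3$.

**5. An example on $H^1_0(0,1)$.** In the two-point problem of [1] the nonlinearity may depend on $u'$. In that case there may be no uniform convergence at all. Consider

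(5.1) $\quad -u''+(u')^2=0,\qquad u(0)=u(1)=0 .$

On $H=H^1_0(0,1)$ the derivative $F'$ is Lipschitz, $u^*=0$ and $F'(0)=I$. Let $S_h$ be the linear elements on a uniform mesh, so that $P_h$ is nodal interpolation. Fix a small $\rho>0$, and choose $u^0\in C_c^\infty(1/4,3/4)$ vanishing at the nodes, with $\|u^0\|=\rho$. Then $\xi^0=P_hu^0=0$, so $\xi^j=0$ for all $j$.

The Newton step $u\mapsto u^+$ in $H$ can be written as

$$-\big(e^{-2u}(u^+)'\big)'=e^{-2u}(u')^2 .$$

Put $\chi=x^2(1-x)^2$ and $m(u)=\int\chi(u')^2$. Testing with $\chi$ and using $|\chi'|\le2\sqrt\chi$, we obtain $m(u)\le Cm(u^+)^{1/2}$. Since $m(u^0)\ge c\rho^2$, it follows that $\|u^j\|\ge c_j>0$, independently of $h$.

For $j\ge1$, the second derivatives $(u^j)''$ are bounded in $L^1$. These iterates therefore lie in a compact subset of $H$, on which $P_h\to I$ uniformly. For every $j\ge1$ and all small $h$,

$$\|\xi^j-P_hu^j\|\ge c_j/2 .$$

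So for (5.1) the constant in (1.3) cannot be independent of the starting point, for any $\alpha>0$, even among the smooth functions of the ball.
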